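# FLOW CONTROL WITHOUT ROUNDS: POSITIVE LINEAR PROGRAMMING WITH HETEROGENEOUS DELAYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed positive linear programming in the flow control model of Bartal, Byers, and Raz when connections have different round-trip times. We assume a common clock, per-connection state at routers, and that each connection knows a bound $T_j$ on its own round-trip time. Our main result is an algorithm in which no connection waits for another. Its rates are always feasible, and at time $t$ they fall short of an optimal solution $y^*$ by at most a polylogarithmic factor times $\sum_j y_j^*T_j/t$, whatever the coefficients. A $(1-\epsilon)$ approximation therefore takes $\tilde O(1/\epsilon)$ *average* round-trip times, where the average is weighted by optimal revenue. For every distribution of round-trip times, this is optimal in the worst case up to the polylogarithmic factor.

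The method extends to networks in which capacities change and connections come and go, provided that departures are known two round trips ahead. With buffers of logarithmically many bandwidth-delay products, it earns a $1-2\delta$ fraction of the revenue of any offline schedule, less polylogarithmically many round trips for each unit by which that schedule raises a rate. Both costs are polylogarithmic in $1/\delta$. Without buffers, the second cost must be $\Omega(\delta^{-1/3})$.

**Key words.** linear programming, approximation algorithm, flow control, delay, online algorithm

**AMS subject classifications.** 68W15, 68W25, 68W27

## 1. Introduction.

An algorithm that proceeds in rounds moves at the pace of its slowest participant. In flow control this is a serious cost, since the round-trip times of connections sharing a router can differ by orders of magnitude. We ask how well a global objective can be approximated in a given amount of *time*, when each connection communicates only as fast as its own route allows.

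Papadimitriou and Yannakakis [18] introduced the problem of solving a positive linear program (LP) by agents who each see part of the matrix. Bartal, Byers, and Raz [3] added local communication, with connections as variables and routers as constraints. Building on Luby and Nisan [15], they obtained a $(1+\epsilon)$ approximation in a number of rounds polynomial in $1/\epsilon$ and the logarithm of the size of the program. A round lasts as long as the largest round-trip time. Their implementation needs no global synchronization, but the connections at a router still wait for one another.

Later work reduced the number of iterations or weakened the requirements on the agents [13, 2, 1, 16]. Recently Diakonikolas and Kornowski [7] reached $O(\epsilon^{-1}\log n\log(mn/\epsilon))$ matrix-vector products and proved a nearly matching oracle lower bound; they also report independent work with $\tilde O(1/\epsilon)$ parallel depth. These are bounds on synchronous steps. Let $\bar T$ be the average round-trip time, weighted by revenue in an optimal solution. One may discard the connections slower than $\bar T/\epsilon$, but $\tilde O(1/\epsilon)$ rounds on the others can still take time $\tilde O(\bar T/\epsilon^2)$.

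Work that models delays directly has emphasized stability and convergence in the limit [14, 17]. Even, Hendrikx, and Massoulié [8] study the speedup that heterogeneous delays permit in decentralized optimization. Closest to our setting is the online protocol of Garg and Young [9]. It is within $1-O(\epsilon)$ of the best assignment of fixed rates if connections last for a number of round trips proportional to $\epsilon^{-3}$, or $\epsilon^{-2}$ for a variant suited to low loss rates. They ask for the best possible convergence rates and raise the question of benchmarks that vary over time. Their protocol uses only packet loss as feedback, whereas we follow [3] in letting routers take part.

We determine the worst-case tradeoff between time and quality up to a polylogarithmic factor. At time $t$, connection $j$ accounts for a loss of only an $\tilde O(T_j/t)$ fraction of its revenue in the optimum. Thus time $\tilde O(\bar T/\epsilon)$ suffices. To our knowledge this is the first bound for positive LPs that is linear in both $1/\epsilon$ and the average delay. The algorithm does not know $\epsilon$, the size of the network, or the range of the coefficients. Its online version competes with schedules that vary over time, and it needs lifetimes of only $\tilde O(1/\epsilon)$ round trips to compete with fixed rates. That version uses buffers, and we prove that they are necessary.

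The algorithm is a market in fictitious money. Each router divides its capacity in proportion to the payments it receives. A connection that pays at a fixed rate buys more when the price is low, so fluctuations in the price work in its favor. We give a bidding rule for which this gain covers the whole cost of learning the prices. The resulting inequality has no error term that accumulates, and it holds for *arbitrary* prices. Each connection can then be analyzed alone, on its own time scale.

Several ingredients are known. Proportional division is due to Shapley and Shubik [19] and Kelly [11], and Johari and Tsitsiklis [10] study it with a separate bid at each link. Reinvesting what one receives is the idea of proportional response [21, 4], which has been analyzed asynchronously for linear Fisher markets [12]. Bidding along the gradient of a potential follows standard practice in online learning [5], as does the use of interleaved copies to handle delay [20]. The rule of section 3.1 and Lemma 8 appear to be new.

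Section 2 gives the model and states the results. Section 3 presents the algorithm and its analysis, and section 4 extends them to changing networks. The lower bounds are in section 5.

## 2. The distributed model.

We consider positive LPs in the standard form

$$\max\ Y=\sum_{j=1}^n y_j\quad\text{subject to}\quad \sum_j a_{ij}y_j\le 1\ \ (1\le i\le m),\qquad y\ge 0,$$

where $a_{ij}\ge0$. Variable $j$ belongs to a *connection* and constraint $i$ to a *router*. In flow control, $y_j$ is the rate at which $j$ earns revenue, and $1/a_{ij}$ is the benefit of $j$ per unit of flow times the capacity of a router $i$ on its route. Our algorithms allow arbitrary nonnegative coefficients.

Let $I_j=\{i: a_{ij}>0\}$, which we assume nonempty, and let $J_i=\{j:a_{ij}>0\}$. Write

$$d_j=|I_j|,\qquad \Delta_j=\max_{i\in I_j}|J_i|,\qquad c_j=\min_{i\in I_j}1/a_{ij}.$$

Every feasible solution has $y_j\le c_j$. The value of the program is OPT.

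As in [3], a connection communicates by a control message that leaves its source, visits the routers of $I_j$, and returns. A message holds a constant number of real numbers, which each router may read and change. Router $i$ knows its own row and stores a constant number of values per connection. Connection $j$ knows a number $T_j\ge1$ such that its messages return within time $T_j$. Delays are otherwise arbitrary. The agents share a clock that starts at $0$, and local computation takes no time. Loads are measured by sending rates, so the load of router $i$ at time $t$ is $\sum_j a_{ij}y_j(t)$.

### 2.1. Overview of results.

**THEOREM 1.** *In this model there is a deterministic algorithm, in which connection $j$ sends one message every $T_j$ time units, whose rates $y(t)$ are feasible at every time $t>0$. For every optimal solution $y^*$,*

$$\mathrm{OPT}-Y(t)\ \le\ \frac{\mathrm{OPT}}{t}+\sum_j y_j^*\min\Big\{1,\frac{R_jT_j}{t}\Big\},$$

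*where $R_j=O(p_j\log(p_j\Delta_jT_j))$ and $p_j=\max\{2,\ln d_j\}$.*

**COROLLARY 2.** *Let $R=\max_jR_j$ and $\bar T=\sum_jy_j^*T_j/\mathrm{OPT}$. For every $\epsilon>0$ and all $t\ge(R+1)\bar T/\epsilon$, we have $Y(t)\ge(1-\epsilon)\mathrm{OPT}$.*

*Proof of Corollary 2.* The bound of Theorem 1 is at most $(1+R\bar T)\,\mathrm{OPT}/t$, and $\bar T\ge1$. □

In the *online* problem, each of finitely many connections is alive during a bounded interval and is unknown to the network beforehand. Router $i$ learns $a_{ij}$ when the first message of $j$ arrives. A connection learns its departure time at least $2T_j$ in advance, or on arrival if its life is shorter than that. Router $i$ has a piecewise constant capacity $C_i(t)\in[1/\gamma,1]$, which it observes, and it serves at most $\Delta$ live connections at once. The bounds $\gamma$ and $\Delta$ are known.

A *schedule* gives each connection a nonnegative rate $y_j(t)$ that vanishes outside its life. Its revenue is $\mathrm{Rev}(y)=\int\sum_jy_j(t)\,dt$. It has *burst* $\beta$ at router $i$ if

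$$\int_I\Big(\sum_ja_{ij}y_j(t)-C_i(t)\Big)dt\le\beta\qquad\text{for every interval } I.$$

This is the usual condition for a buffer of size $\beta$ never to overflow [6]. A *benchmark* is a piecewise constant schedule $y^*$ that never exceeds any capacity. It may be chosen with knowledge of the future. Let $V_j$ be the sum of the upward jumps of $y_j^*$, including its first jump from zero.

**THEOREM 3.** *Let $0<\delta<1/2$ and $p_j=2+\ln(d_j/\delta)$. There is a deterministic algorithm for the online problem whose schedule $y$ has burst $O(\max_{j\in J_i}p_jT_j)$ at each router $i$ and satisfies, for every benchmark $y^*$,*

$$\mathrm{Rev}(y)\ \ge\ (1-2\delta)\,\mathrm{Rev}(y^*)-\sum_jK_jT_jV_j,\qquad K_j=O\big(p_j\log(p_j\gamma\Delta/\delta)\big).$$

**COROLLARY 4.** *If every connection $j$ lives for time at least $K_jT_j/\delta$, this algorithm earns at least $1-3\delta$ times the revenue of any benchmark that keeps each rate fixed throughout the life of its connection.*

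*Proof of Corollary 4.* For such a benchmark $V_j$ is the rate of $j$, so $K_jT_jV_j$ is at most $\delta$ times the revenue of $j$. □

The lower bounds hold for randomized algorithms with messages of unlimited length. They use instances in which each route has at most two routers and each router has at most two connections at a time.

**THEOREM 5.** *Fix $t>0$, finitely many distinct round-trip times $T^{(\ell)}\ge 1$, and weights $\omega_\ell>0$. For every algorithm whose rates at time $t$ are feasible, there is an instance in which the connections with round-trip time $T^{(\ell)}$ earn between $\omega_\ell$ and $5\omega_\ell/4$ in the optimum, and*

$$\mathrm{OPT}-\mathbf E\,Y(t)\ \ge\ \frac1{24}\sum_\ell\omega_\ell\min\{1,T^{(\ell)}/t\}.$$

**THEOREM 6.** *Let $r\ge2$ be an integer. Suppose that an online algorithm has burst at most $1/(64\sqrt r)$ at every router whenever all capacities and all $T_j$ equal $1$. Then for some such instance and some benchmark $y^*$ of positive revenue,*

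$$\mathbf E\,\mathrm{Rev}(y)\ \le\ \Big(1-\frac1{128\,r^{3/2}}\Big)\mathrm{Rev}(y^*)-\frac{\sqrt r}{256}\sum_jV_j .$$

On these instances Theorem 3 gives $K_j=O(\log^2(1/\delta))$ with burst $O(\log(1/\delta))$. Taking $r=\Theta(\delta^{-2/3})$ in Theorem 6 shows that an algorithm without buffers needs $\max_jK_j=\Omega(\delta^{-1/3})$.

## 3. The distributed approximation algorithm.

### 3.1. Description of the market.

Connection $j$ divides time into *slots* of length $T_j$. For each slot in which it bids, it chooses a payment $w_{ij}>0$ for every $i\in I_j$. This is paid at the constant rate $w_{ij}/T_j$ during the slot. The slots of different connections are unrelated.

The *price* $x_i(t)$ of router $i$ is the total rate at which it is being paid, divided by $C_i(t)$. For Theorem 1 we take $C_i(t)=1$. While $j$ is paying, it earns *credit* at $i$ at the rate

$$\frac{w_{ij}/T_j}{a_{ij}\,x_i(t)}.$$

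These definitions give

$$\sum_ja_{ij}\cdot(\text{rate at which $j$ earns credit at $i$})\le C_i(t),\tag{1}$$

$$\sum_iC_i(t)\,x_i(t)=\text{total rate of payment}.\tag{2}$$

Let $\alpha_j(t)=\sum_ia_{ij}x_i(t)$ be the price of the route of $j$. The dual constraint for $j$ is $\alpha_j\ge1$.

We now fix a connection and drop its index. Let $p\ge\max\{2,\ln d\}$. An *account* is a vector $s$ of positive balances, one for each router on the route. Define

$$\Phi(s)=\sum_is_i^{-p},\qquad\Gamma(s)=\sum_is_i^{-p-1},\qquad\mu(s)=\min_is_i .$$

When the connection uses account $s$ for a slot, its total *outlay* $z$ and its payments are

$$z=\frac{\Phi(s)}{e\,p\,\Gamma(s)},\qquad w_i=z\,\frac{s_i^{-p-1}}{\Gamma(s)}.\tag{3}$$

If it earns credit $g_i$ at router $i$ during the slot, the balances become

$$s_i^+=s_i-z+g_i.\tag{4}$$

The whole outlay is charged to every balance, because a unit of revenue needs a unit of credit at every router. The payments go mainly to the routers at which the connection is shortest of credit.

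### 3.2. Analysis of one slot.

**FACT 7.** $\mu(s)/(ep)\le z\le\mu(s)/p$. *In particular, $s_i^+\ge s_i/2>0$.*

*Proof.* The lower bound follows from $\Gamma\le\Phi/\mu$. Hölder's inequality gives $\Phi\le d^{1/(p+1)}\Gamma^{p/(p+1)}$. Since $d^{1/(p+1)}\le e$ and $\Gamma\ge\mu^{-p-1}$, we get $\Phi/\Gamma\le e\mu$. □

The next lemma makes no assumption about what the other connections do.

**LEMMA 8.** *Let $\bar\alpha$ be the average price of the route during the slot. Then*

$$\Phi(s^+)\le\Phi(s)\Big(1-\frac{1-\bar\alpha}{e}\Big).$$

*Proof.* Let $q_i>0$ be the average of $a_{ij}x_i(t)$ over the slot, so that $\sum_iq_i=\bar\alpha$. The credit $g_i$ is $w_i$ times the average of $1/(a_{ij}x_i(t))$. By Jensen's inequality, $g_i\ge w_i/q_i$.

Put $\theta_i=z/s_i$ and $\rho_i=w_i/(zq_i)$. By Fact 7, $\theta_i\le p\theta_i\le1$. We use the weighted arithmetic-geometric mean inequality twice. First,

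$$s_i^+\ge s_i(1-\theta_i+\theta_i\rho_i)\ge s_i\,\rho_i^{\theta_i}.$$

Second,

$$(s_i^+)^{-p}\le s_i^{-p}(1/\rho_i)^{p\theta_i}\le s_i^{-p}\Big(1-p\theta_i+\frac{p\theta_i}{\rho_i}\Big).$$

By (3), $1/\rho_i=q_i\Gamma s_i^{p+1}$. The last expression therefore equals

$$s_i^{-p}-pz\,s_i^{-p-1}+pz\Gamma q_i .$$

Summing over $i$ gives $\Phi(s^+)\le\Phi-pz\Gamma(1-\bar\alpha)$, and $pz\Gamma=\Phi/e$. □

Taking logarithms yields the form that we use:

$$1-\bar\alpha\le e\ln\frac{\Phi(s)}{\Phi(s^+)}.\tag{5}$$

Thus the violations of the dual constraint telescope.

### 3.3. Description of the algorithm.

Slot $k$ of connection $j$ is $[kT_j,(k+1)T_j)$. The connection keeps three accounts and uses account $k\bmod 3$ in slot $k$, for every $k\ge2$. Each balance is stored at its router. The exponent is $p_j$, and all balances start at

$$\zeta_j=\frac13\min_{i\in I_j}\frac1{a_{ij}|J_i|}\ \ge\ \frac{c_j}{3\Delta_j}.$$

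The vector $(3\zeta_j)$ is the safe solution of [18]. It is feasible, so

$$\sum_j3\zeta_j\le\mathrm{OPT}.\tag{6}$$

Let $F_{ij}(t)$ be all the credit that $j$ has earned at $i$ by time $t$. One message leaves the source at the start of each slot.

- The message of slot $0$ collects $d_j$ and $\zeta_j$, which determine $\Phi$ and $\Gamma$ for slot $2$. The message of slot $1$ installs $T_j$, $p_j$, and $\zeta_j$ at the routers.
- The message of each slot $k\ge1$ delivers $\Phi$ and $\Gamma$ for slot $k+1$. It collects these two sums for slot $k+2$, and it collects $\min_{i\in I_j}F_{ij}(kT_j)$.
- For each slot $k\ge2$, every router computes its payment by (3) and applies (4) when the slot ends.
- The rate of $j$ is zero in slots $0$ and $1$. At a time $t$ in slot $k\ge2$ it is

$$y_j(t)=\frac1t\min_{i\in I_j}F_{ij}\big((k-1)T_j\big).$$

The account for slot $k+2$ was last used in slot $k-1$. Its balances are therefore final when the message of slot $k$ reads them, and every value arrives before it is needed.

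### 3.4. Feasibility.

**CLAIM 9.** *The vector $y(t)$ is feasible for every $t>0$.*

*Proof.* Earned credit never decreases, so $y_j(t)\le F_{ij}(t)/t$ for all $i\in I_j$. Integrating (1) gives $\sum_ja_{ij}F_{ij}(t)\le t$. □

### 3.5. Proof of the approximation guarantee.

Set $R_j=4+3ep_j\ln(6ep_j\Delta_jT_j)$. Let $Z_j(t)$ be the total outlay of $j$ for the slots that have begun by time $t$. The following lemma says that what $j$ obtains, less what it pays, nearly matches the profit of buying any fixed rate $u$ at the prevailing prices.

**LEMMA 10.** *For every $t>0$ and every $u\in[0,c_j]$,*

$$t\,y_j(t)-Z_j(t)\ \ge\ u\int_0^t\big(1-\alpha_j(\tau)\big)\,d\tau-uR_jT_j-3\zeta_j .$$

*Proof.* Drop the index $j$. Let $t$ lie in slot $k$, and put $t'=\max\{k-1,0\}\,T$. Let $\mu_0,\mu_1,\mu_2$ be the minimum balances of the three accounts at time $t'$.

By (4), the credit earned at any router by time $t'$ equals the outlay for the slots completed by then, plus the three balances at that router, minus $3\zeta$. The only other slots counted in $Z(t)$ are $k-1$ and $k$. They use different accounts, whose balances are those of time $t'$. By Fact 7 their outlays total at most $\frac12\sum_\nu\mu_\nu$. Hence

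$$t\,y(t)-Z(t)\ \ge\ \tfrac12\sum_\nu\mu_\nu-3\zeta.\tag{7}$$

This proves the lemma for $u=0$, so let $u>0$.

The potential of account $\nu$ starts at $d\zeta^{-p}$ and is at least $\mu_\nu^{-p}$ at time $t'$. The bidding slots completed by $t'$ cover all of $[0,t]$ except a set of length at most $4T$, and $1-\alpha\le1$ on that set. Summing (5) over these slots and using $\ln d\le p$, we obtain

$$\int_0^t(1-\alpha)\,d\tau\ \le\ 4T+epT\sum_\nu\Big(1+\ln\frac{\mu_\nu}{\zeta}\Big).\tag{8}$$

Let $A=epTu$. The inequality $1+\ln v\le v$, with $v=\mu_\nu/(2A)$, gives

$$A\Big(1+\ln\frac{\mu_\nu}\zeta\Big)\le\frac{\mu_\nu}2+A\ln\frac{2A}\zeta\le\frac{\mu_\nu}2+A\ln(6ep\Delta T).$$

The last step uses $u\le c$ and $\zeta\ge c/(3\Delta)$. Multiplying (8) by $u$ now gives

$$u\int_0^t(1-\alpha)\,d\tau\ \le\ uRT+\tfrac12\sum_\nu\mu_\nu,$$

and (7) completes the proof. □

*Proof of Theorem 1.* Let $u_j=y_j^*$ if $R_jT_j\le t$, and let $u_j=0$ otherwise. The vector $u$ is feasible. By (2),

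$$\sum_ju_j\int_0^t\alpha_j\,d\tau=\int_0^t\sum_ix_i\sum_ja_{ij}u_j\,d\tau\le\int_0^t\sum_ix_i\,d\tau\le\sum_jZ_j(t).$$

Sum Lemma 10 over all connections. The last display disposes of the prices and the outlays, and (6) leaves

$$t\,Y(t)\ \ge\ \sum_ju_j\,(t-R_jT_j)-\mathrm{OPT}.$$

Dividing by $t$ gives the stated bound. Claim 9 gives feasibility. □

The sums carried by messages need not be exact. Suppose that $\Phi$ is rounded down and $\Gamma$ is rounded up, each with relative error at most $\xi$. Then $\sum_iw_i\le z\le\mu/p$, and the proof of Lemma 8 goes through with $1-2\xi-\bar\alpha$ in place of $1-\bar\alpha$. Taking $\xi=1/k^2$ in slot $k$ adds only a constant to $R_j$.

## 4. Online flow control.

Averaging all past credit is unsuitable when the network changes. We let each connection send at the rate of its current outlay, and we keep the balances within a bounded range.

### 4.1. Description of the algorithm.

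Let $p_j=2+\ln(d_j/\delta)$ and $\zeta_j=\delta c_jT_j/(2\gamma\Delta)$. Slots are counted from the arrival of $j$, and the three accounts and the messages are as before. The connection bids in every slot $k\ge2$ that lies wholly within its life. It must decide this at the start of slot $k-1$, which the notice of $2T_j$ allows.

In a slot with outlay $z$, the connection sends at rate $z/((1+\delta)T_j)$. At other times it sends nothing. Rule (4) is replaced by

$$s_i'=\min\{\,s_i-z+g_i+\zeta_j,\ \ e^2p_jz\,\}.\tag{9}$$

The added $\zeta_j$ lets a connection recover quickly after a period of high prices. The upper limit keeps it from hoarding credit.

**CLAIM 11.** *Every account of a connection always satisfies $\zeta\le s_i\le41pz$ for all $i$, where $z$ is given by (3), and $\mu(s)\le82pcT$. Moreover, every update satisfies*

$$s_i'\le\Big(1-\frac1{41p}\Big)s_i+g_i+\zeta,\tag{10}$$

$$1-\delta-\bar\alpha\le e\ln\frac{\Phi(s)}{\Phi(s')}.\tag{11}$$

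*Proof.* Initially $s_i=\zeta=epz$. Consider an update, and let $\mu=\mu(s)\ge\zeta$. By Fact 7, the second term of (9) lies in $[e\mu,e^2\mu]$ and the first is at least $\mu/2+\zeta$. Hence

$$\max\{\zeta,\mu/2\}\le s_i'\le e^2\mu .$$

If $z'$ is the next outlay of the account, Fact 7 gives $s_i'\le2e^2\mu(s')\le2e^3pz'\le41pz'$. This proves the first assertion by induction, and (10) follows from it.

At a router with $a_{ij}=1/c$, inequality (1) gives $g_i\le cT$. Since also $\zeta\le cT$, induction with (10) bounds the balance at that router by $82pcT$.

Finally, $(s_i')^{-p}\le(s_i^+)^{-p}+(e\mu)^{-p}$, and $d(e\mu)^{-p}\le de^{-p}\Phi(s)\le\delta\Phi(s)/e$. Lemma 8 therefore gives

$$\Phi(s')\le\Phi(s)\Big(1-\frac{1-\delta-\bar\alpha}{e}\Big),$$

which implies (11). □

### 4.2. Bounding the burst.

**CLAIM 12.** *The burst at router $i$ is at most $247H$, where $H=\max_{j\in J_i}p_jT_j$.*

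*Proof.* Define the *income rate* $h_j(t)$ as the rate at which $j$ earns credit at $i$, plus $2\zeta_j/T_j$ while $j$ is alive. The extra term pays for the three initial balances during slots $0$ and $1$, and for the addition of $\zeta_j$ in each later slot. Since $a_{ij}c_j\le1$, inequality (1) gives

$$\sum_ja_{ij}h_j(t)\le C_i(t)+\delta/\gamma\le(1+\delta)C_i(t).\tag{12}$$

Fix an interval $[t_1,t_2]$ and a connection $j\in J_i$ with a bidding slot that meets it. Let $t_0\ge t_1-T_j$ be the start of the first such slot. Balances remain positive. The outlay for all such slots is thus at most the sum of the three balances of $j$ at $i$ at time $t_0$, plus the income of $j$ during $[t_0,t_2+T_j]$.

Unroll (10) to bound those balances by earlier income. Each account is updated in every third slot. Income from a time $t<t_0$ is therefore multiplied by $1-1/(41p_j)$ at least $(t_0-t)/(3T_j)-2$ times. Its coefficient is at most $1$, and for $t<t_1$ it is at most

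$$e^{7/(123p_j)}\,e^{-(t_1-t)/(123p_jT_j)}\ \le\ 2e^{-(t_1-t)/(123H)}.$$

The right side exceeds $1$ when $t_0\le t\le t_1$, so it also covers income from that period. Hence

$$(1+\delta)\int_{t_1}^{t_2}y_j\,dt\ \le\ \int_{-\infty}^{t_1}2e^{-(t_1-t)/(123H)}h_j(t)\,dt+\int_{t_1}^{t_2+H}h_j(t)\,dt .$$

This holds trivially for the other connections in $J_i$. Multiply by $a_{ij}$, sum over $j$, and use (12) and $C_i\le1$. The integral of the load over $[t_1,t_2]$ is at most $246H+\int_{t_1}^{t_2}C_i\,dt+H$. □

### 4.3. Bounding the revenue.

Set $K_j=3+3ep_j\ln(450p_j\gamma\Delta/\delta)$.

**LEMMA 13.** *For every interval $I$ within the life of $j$,*

$$\int_I\big(1-\delta-\alpha_j(t)\big)\,dt\le K_jT_j.$$

*Proof.* The bidding slots contained in $I$ cover all of it except a set of length at most $3T_j$. Sum (11) over these slots, separately for each account. By Claim 11, every potential lies between $(82p_jc_jT_j)^{-p_j}$ and $d_j\zeta_j^{-p_j}$. Each account therefore contributes to the integral at most

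$$eT_j\big(\ln d_j+p_j\ln(164p_j\gamma\Delta/\delta)\big)\le ep_jT_j\ln(450p_j\gamma\Delta/\delta).\qquad\square$$

*Proof of Theorem 3.* Claim 12 bounds the burst. Decompose $y_j^*$ by its level sets. This writes it as a nonnegative combination of indicators of intervals within the life of $j$, with coefficients summing to $V_j$. By Lemma 13,

$$\int y_j^*\alpha_j\,dt\ \ge\ (1-\delta)\int y_j^*\,dt-K_jT_jV_j .$$

The total outlay of all connections is $(1+\delta)\mathrm{Rev}(y)$. By (2) and the feasibility of the benchmark,

$$(1+\delta)\mathrm{Rev}(y)=\int\sum_iC_ix_i\,dt\ \ge\ \sum_j\int y_j^*\alpha_j\,dt\ \ge\ (1-\delta)\mathrm{Rev}(y^*)-\sum_jK_jT_jV_j .$$

The theorem follows from $(1-\delta)/(1+\delta)\ge1-2\delta$. □

## 5. Lower bounds.

Both bounds use the familiar alternating path, which we describe in terms of flows and benefits. There are $2r$ routers of unit capacity, numbered from $1$. Each consecutive pair is used by one *inner* connection of benefit $2$. A *left* connection of benefit $v\in\{1/2,3/2\}$ uses only router $1$. A *right* connection of benefit $1$ uses only router $2r$.

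All round-trip times are $T$, divided equally among the legs of the trip, so each leg takes at least $T/3$. Information from router $1$ needs at least $2r$ legs, and hence time at least $2rT/3$, to reach the source of the right connection.

There are two natural solutions. The *odd* solution saturates the first, third, and subsequent odd inner connections, and earns $2r$. The *even* solution saturates all the other connections, including the left and right ones, and earns $2r+v-1$.

**FACT 14.** *If the loads are $\lambda_i$ and the right connection has flow $f$, the revenue is*

$$v\sum_{i\text{ odd}}\lambda_i+(2-v)\sum_{i\text{ even}}\lambda_i+(v-1)f.$$

*Proof.* A unit of flow contributes $2$ to this expression on an inner connection, $v$ on the left connection, and $(2-v)+(v-1)=1$ on the right connection. □

In particular, the optimum is $2r+\max\{v-1,0\}$.

*Proof of Theorem 5.* Take $r=\lceil2t/T\rceil$ and choose $v$ uniformly at random. Since $2rT/3>t$, the flow $f$ at time $t$ is independent of $v$. By Fact 14, the expected revenue of feasible rates is at most $2r$. The expected optimum is $2r+1/4$.

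Now multiply all benefits by $\omega/(2r)$. The optimum lies in $[\omega,5\omega/4]$, and the expected loss is at least

$$\frac{\omega}{8r}\ge\frac\omega{24}\min\{1,T/t\}.$$

Take a disjoint path for each pair $(T^{(\ell)},\omega_\ell)$, with independent choices of $v$. Some choice attains the expected total loss. □

*Proof of Theorem 6.* Let $T=1$, and divide time into $r$ epochs of length $r/2$. The inner and right connections live throughout. In epoch $k$ there is a new left connection, whose benefit $v_k$ is chosen uniformly and independently.

Since $r/2<2r/3$, the flow sent by the right connection during epoch $k$ is independent of $v_k$. With burst $\beta\le1/(64\sqrt r)$, each router carries at most $r/2+\beta$ during an epoch. Integrating Fact 14 over each epoch gives

$$\mathbf E\,\mathrm{Rev}(y)\le r\cdot2r\,(r/2+\beta)\le r^3+r^{3/2}/32 .$$

The benchmark uses either the odd or the even solution throughout, whichever is better in hindsight. We estimate its advantage as in the standard lower bound for prediction with experts [5]. Let $S=\sum_k2(v_k-1)$, a sum of $r$ independent signs. Then

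$$\mathrm{Rev}(y^*)=r^3+\frac r4\max\{S,0\}.$$

From $\mathbf ES^2=r$ and $\mathbf ES^4\le3r^2$, Hölder's inequality gives $\mathbf E|S|\ge\sqrt{r/3}\ge\sqrt r/2$. Hence $\mathbf E\,\mathrm{Rev}(y^*)\ge r^3+r^{3/2}/16$.

For some choice of the benefits, the algorithm therefore loses at least $r^{3/2}/32$ in expectation. For every choice, $\mathrm{Rev}(y^*)\le2r^3$ and $\sum_jV_j\le4r$, where rates are measured in revenue as in section 2. The theorem follows from

$$\frac{r^{3/2}}{32}\ \ge\ \frac{\mathrm{Rev}(y^*)}{128\,r^{3/2}}+\frac{\sqrt r}{256}\sum_jV_j.\qquad\square$$

## 6. Discussion.

Up to a polylogarithmic factor, the worst-case loss in distributed positive linear programming at time $t$ is the optimal revenue of each connection multiplied by $\min\{1,T_j/t\}$, summed over the connections. In a changing network with buffers, a similar cost is paid once for each increase in the benchmark.

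Several questions remain. Our lower bounds do not account for the logarithmic factors. Theorem 6 suggests a tradeoff between buffer size and loss, but we have no matching algorithm for buffers much smaller than a bandwidth-delay product. We also do not know whether the $1/t$ rate is attainable without clocks, or when packet loss is the only feedback, as in [9].
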